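\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{mthm}{Main theorem: Renormalization of the spectral gaps}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Similarity matrices in the critical dimension]{On the spectral gap of stochastic similarity matrices in the critical dimension four}
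\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Iterating a similarity matrix contracts a data set at a rate set by the gaps below the leading eigenvalue. These gaps are usually computed for the integral operator of the underlying distribution. We show that in dimension four, at the connectivity scale, this gives the wrong answer, and we find the right one. Draw $n$ points from a Gaussian mixture in $\RR^4$ with a unique, nondegenerate highest mode. Choose the bandwidth so that a point at the mode has expected total similarity $\beta\log n$, where $\beta$ exceeds an absolute constant. Then every gap of the matrix is asymptotically $r=(1-1/\beta)^{1/8}$ times the corresponding gap of the operator. The cosine of the angle between the leading eigenvector and the leading eigenfunction tends to $4r^2/(1+r)^2$.
\end{abstract}
\maketitle

\tableofcontents

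Dynamical clustering applies a similarity matrix to a data set again and again, until only a few leading eigenvectors are visible. Gaidashev, Pihlstr\"om and Ryner \cite{GPR}, building on Shi, Belkin and Yu \cite{SBY}, analyze this procedure in two steps. They estimate the first gap of the kernel operator of a Gaussian mixture, and they pass from the operator to the random matrix by the results of \cite{KG,BK}. They leave the higher eigenvalues open.

The second step is harmless for a fixed bandwidth $\omega$. It becomes the main difficulty when $\omega$ shrinks with the sample size. In $\RR^d$ the gap of the operator is of order $\omega^{d+1}$, while the error bound of \cite{BK} is of order $n^{-1/2}$. Weighted perturbation theory \cite{Wahl,SW} reaches smaller bandwidths, but the basic hypothesis of \cite{Wahl} still forces an eigenvalue to move by less than its gap. At the connectivity scale $n\omega^d\asymp\log n$, the gap is far smaller than a single diagonal entry $1/n$ of the matrix.

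A heuristic count shows what to expect. Suppose that a cell of side $\omega$ holds $N$ points. Over a distance $R\omega$ the sample density fluctuates by a relative amount $(NR^d)^{-1/2}$, and confining a vector to this distance costs $R^{-2}$. The squared ratio of the two effects is $R^{4-d}/N$. Dimension four is therefore critical. Every scale contributes $1/N$, there are about $\log n$ scales, and for $N\asymp\log n$ all orders of perturbation theory matter. Our main result computes their combined effect on every fixed gap and on the leading eigenvector (see Section \ref{s:main} for the precise statement).

The density fluctuations act as a random potential, so the closest earlier work concerns the Anderson Hamiltonian. For $d\le3$ it is constructed in \cite{Lab}, and through exponential transforms in \cite{MvZ,MO}. The one-dimensional operator appears at the spectral edge of band random graphs \cite{Band}. For $d=4$ and logarithmically weak Gaussian noise, Gabriel and Rosati \cite{GR} and Deng and Shen \cite{DS} obtain Gaussian fluctuations of the Green function from Feynman diagram expansions. We know of no earlier determination of the eigenvalue gaps or of the ground state in this regime. Our proof uses no diagrams.

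\section{Preliminaries}

\subsection{Kernel matrix and kernel operator}

Let $P$ be a finite Gaussian mixture on $\RR^4$ with density $p$. We assume that $p$ attains its maximum $p_*$ at a single point $x_*$, and that $B=-\nabla^2\log p(x_*)$ is positive definite. The components need not be separated.

\begin{definition}[Kernel matrix and kernel operator]
Let $x_1,\dots,x_n$ be independent samples from $P$, and let $K(x,y)=e^{-|x-y|^2/2\omega^2}$. Set
\[
(K_n)_{ij}=\frac1nK(x_i,x_j),\qquad K_Pf(x)=\int K(x,y)f(y)\,dP(y).
\]
Their eigenvalues are $\hat\lambda_0\ge\hat\lambda_1\ge\dots$ and $\lambda_0\ge\lambda_1\ge\dots$. The positive leading eigenvector and eigenfunction are $\hat v_0$ and $\phi_0$.
\end{definition}

\subsection{Covariance operators}

We put the origin at $x_*$ and take $\omega$ as the unit of length. Let $k_s$ be the density of $N(0,sI)$, let $k=k_1$, and let $e_z=k_{1/2}(\cdot-z)$, so that $\ip{e_z}{e_{z'}}=k(z-z')$. For a measure $\nu$, the operator $S_\nu=\int e_z\otimes e_z\,\nu(dz)$ on $L^2(dx)$ has the kernel
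\begin{equation}\label{S}
k(x-x')\,\varrho\Big(\frac{x+x'}2\Big),\qquad \varrho=k_{1/4}*\nu .
\end{equation}
Its nonzero eigenvalues are those of the kernel $k$ on $L^2(\nu)$. An eigenfunction $U$ of $S_\nu$ corresponds to the eigenfunction $z\mapsto\ip{e_z}U$. Set
\[
L=\omega^{-1/2},\quad N=(1+n^{-1/3})\,np_*\omega^4,\quad \ell=L^3,\quad \TT=\RR^4/\ell\mathbb Z^4 .
\]
Functions on $\TT$ are identified with periodic functions, and kernels are periodized. We write $\|\cdot\|_q$ for the norm of $L^q(\TT)$, and
\[
\cK v=k*v,\quad \cD=(1-\cK)^{1/2},\quad \nabla_yv=v(\cdot+y)-v,\quad [v]_q=\sup_y\frac{\|\nabla_yv\|_q}{1+|y|}.
\]
The operators $\cD^{-1}$ and $\Delta^{-1}$ are set to zero on constants. A dyadic decomposition of the symbol shows that the kernel of $\cK\cD^{-1}$ on $\TT$ is $O((1+|x|)^{-3})$. For a Schwartz function $\psi$ we put $\psi_R=R^{-4}\psi(\cdot/R)$.

\subsection{Weighted inequalities}

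We need the John--Nirenberg inequality and the $A_q$ theory of singular and fractional integrals in the following form.

\begin{theorem}[\cite{Stein}, Chapters IV--V; \cite{MW}]\label{weights}
Let $1<q<\infty$. There are $c_q,C_q>0$, independent of $\ell$, such that the following hold whenever $u$ is periodic and $\|u\|_{BMO}\le c_q$.

\textup{(a)} On every cube $Q$ the average of $e^{q|u-u_Q|}$ is at most $2$.

\textup{(b)} A Mikhlin multiplier is bounded for the norm $\|e^uf\|_q$, by $C_q$ times its Mikhlin constant.

\textup{(c)} If $q<4$ and $1/q^*=1/q-1/4$, then $\|e^u(|x|^{-3}*f)\|_{q^*}\le C_q\|e^uf\|_q$, the convolution being taken on $\TT$.
\end{theorem}

\subsection{Probabilistic tools}

\begin{theorem}[\cite{Fre}]\label{freedman}
Let $M$ be a martingale with $M_0=0$, increments bounded by $b$, and total conditional variance at most $V$. Then $\PP(\max|M_i|\ge s)\le2\exp(-s^2/2(V+bs))$.
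\end{theorem}

\begin{theorem}[\cite{LP}, Chapters 18--19]\label{poisson}
Let $F$ be a bounded function of a Poisson process with finite intensity measure $t\lambda$, and let $D_zF$ be its change when a point is added at $z$. Then
\[
\operatorname{Var}F\le t\int\EE(D_zF)^2\,\lambda(dz),\qquad \frac d{dt}\EE F=\int\EE D_zF\,\lambda(dz).
\]
\end{theorem}

\begin{theorem}[\cite{Tropp}, Theorem 1.1]\label{chernoff}
Let $T$ be a sum of independent positive semi-definite $m\times m$ matrices of norm at most $b$, with $\EE T=I$. Then $T\ge\frac12I$ with probability at least $1-me^{-1/8b}$.
\end{theorem}

\section{The spectral gaps of a sampled Gaussian mixture}\label{s:main}

\begin{mthm}
There is an absolute constant $\beta_0>1$ with the following property. Suppose that $\omega=\omega_n\le n^{-1/5}$ and
\[
\frac{4\pi^2p_*\,n\omega^4}{\log n}\longrightarrow\beta\in[\beta_0,\infty].
\]
Let $r=(1-1/\beta)^{1/8}$. Then, in probability,
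\[
\frac{\hat\lambda_0-\hat\lambda_j}{\lambda_0-\lambda_j}\longrightarrow r\quad\text{for every fixed }j\ge1,
\]
and
\[
\cos\angle\big(\hat v_0,(\phi_0(x_i))_{i\le n}\big)\longrightarrow\frac{4r^2}{(1+r)^2}.
\]
\end{mthm}

\begin{remark}
The quantity $4\pi^2p_*n\omega^4$ is asymptotic to the expected total similarity $\EE\sum_iK(x_*,x_i)$. Neither limit depends on any other feature of the mixture. In the range covered, the gaps and the eigenvector are consistent if and only if $n\omega^4/\log n\to\infty$.
\end{remark}

\begin{remark}
Sampling multiplies the diffusivity of the kernel by $r^2=(1-1/\beta)^{1/4}$. The exponent $1/4$ is the one in the logarithmic corrections for the four-dimensional weakly self-avoiding walk \cite{BBS}, which formally has the opposite sign of the coupling.
\end{remark}

The hypotheses give, for large $n$,
\begin{equation}\label{regime}
\frac{\log L}{2\pi^2N}\to\frac1{4\beta},\qquad \frac{\beta_0}{10}\log L\le N\le L^3 .
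\end{equation}
We shall realize the sample inside a Poisson process of constant intensity $N$ on $\TT$. Let $\mu$ give mass $1/N$ to each point of this process. Section \ref{s:perron} shows that the logarithm of the leading eigenfunction of $S_\mu$ is small in $BMO$. Section \ref{s:scales} computes its variance, and Section \ref{s:proof} returns to the mixture. Throughout, $n$ is large.

\section{Estimates on the Perron function}\label{s:perron}

For a positive measure $\nu$ on $\TT$, let $\Lambda$ be the top eigenvalue of $S_\nu$ and $\Phi=e^u$ its positive eigenfunction. In this section $\|\Phi\|_2=1$. Let $G$ be the inverse of $\Lambda-S_\nu$ on $\Phi^\perp$, with $G\Phi=0$. By \eqref{S},
\begin{equation}\label{L}
\cL v:=\Phi(\Lambda-S_\nu)(\Phi v)=\frac12\int k(y)\nabla_y^*(a_y\nabla_yv)\,dy,
\end{equation}
where $a_y(x)=\varrho(x+y/2)\Phi(x)\Phi(x+y)$.

For $1\le R\le\ell$ let $\sigma_{x,R}$ be the probability measure on $\RR^4$ with density proportional to $(1+|\cdot-x|/R)^{-8}$. Let $\Sigma$ consist of these measures and of the measures $\frac12(\delta_x+\delta_{x'})$ with $|x-x'|\le1$. Write $\|u\|_\sigma$ for the standard deviation of $u$ under $\sigma$, and $\|u\|_*=\sup_{\sigma\in\Sigma}\|u\|_\sigma$. Then
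\begin{equation}\label{log}
\|u\|_{BMO}\le C\|u\|_*,\qquad|\nabla_yu|\le C\|u\|_*\log(2+|y|).
\end{equation}

\begin{definition}[Good measure]
Fix a sufficiently small absolute constant $\theta$. We call $\nu$ \emph{good} if $\|\varrho-1\|_\infty\le\theta$ and $\|u\|_*\le\theta$, and \emph{very good} if both bounds hold with $\theta/2$.
\end{definition}

The derivative of $u$ in the direction $\delta_z$ is $v_z=\ip\Phi{e_z}\,\Phi^{-1}Ge_z$. Set $v[f]=\int f(z)v_z\,dz$. The next lemma uses the conjugation argument of \cite{CRW}. For local equations whose weight has a small logarithm in $BMO$, see \cite{BDGP}.

\begin{lemma}\label{response}
Let $\nu$ be good. For bounded $v$ and $q\in\{2,4\}$,
\begin{equation}\label{CZ}
[v]_q\le C\|\cD v\|_q\le C'\|\Phi^{-2}\cD^{-1}\cL v\|_q.
\end{equation}
If $g$ is bounded and $v=\Phi^{-1}G(\Phi g)$, then
\begin{equation}\label{green}
[v]_4+\|v\|_*+(\log L)^{-3/4}\|v\|_\infty\le C(\|g\|_2+\|g\|_\infty).
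\end{equation}
For $v=v[f]$ the left side of \eqref{green} is at most $C\|f\|_2$. Moreover $\|v_z\|_\infty\le C$.
\end{lemma}

\begin{proof}
Let $\cR_y=\nabla_y\cD^{-1}$. Since $1=\cK+\cD^2$, we have $\cR_y=\nabla_y\cK\cD^{-1}+\nabla_y\cD$. The first term is an average of translates of $y\cdot\nabla\cK\cD^{-1}$. Both $\nabla\cK\cD^{-1}$ and $\cD$ are Mikhlin multipliers. This gives the first inequality in \eqref{CZ}.

By Theorem \ref{weights}(b) and \eqref{log}, the analytic family $e^{su}\cR_y^*e^{-su}$ has norm at most $C(1+|y|)^2$ on $L^q$ for complex $|s|\le c/\theta$. Cauchy's estimate gives
\[
\|\Phi^{-2}\cR_y^*\Phi^2-\cR_y^*\|_{q\to q}\le C\theta(1+|y|)^2 .
\]
Also $|a_y/\Phi^2-1|\le C\theta(1+|y|)$. By \eqref{L},
\[
\Phi^{-2}\cD^{-1}\cL v=\frac12\int k(y)\,(\Phi^{-2}\cR_y^*\Phi^2)\frac{a_y}{\Phi^2}\,\cR_y\cD v\,dy,
\]
whereas $\frac12\int k(y)\cR_y^*\cR_y\cD v\,dy=\cD v$. These differ by at most $C\theta\|\cD v\|_q$, which proves \eqref{CZ}.

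If $v=\Phi^{-1}G(\Phi g)$, then $\int v\Phi^2=0$ and $\cL v=\Phi^2(g-\bar g)$, where $\bar g=\int g\Phi^2$. For $q\in\{4/3,2\}$, Theorem \ref{weights}(a) gives $|\bar g|\le C\ell^{-4/q}\|g\|_q$. Write $\cD^{-1}=\cK\cD^{-1}+\cD$ and use parts (c) and (b) of that theorem in \eqref{CZ}. We get
\[
\|\cD v\|_{q^*}\le C(\|g\|_q+\|g\|_\infty),\qquad q\in\{4/3,2\}.
\]
The equation also says that $v-(g-\bar g)/\Lambda$ is an average of $v(x+y)$ against a probability density bounded by $C(1+|y|)k(y)$. Here $|\Lambda-1|\le\theta$. Hence $\|v-\cK v\|_\infty\le C([v]_{q^*}+\|g\|_\infty)$.

The gradient of $\cK v$ is bounded in $L^4$ and in $L^\infty$ by $C[v]_4$. Since the dimension is four, Poincar\'e's inequality gives $\|\cK v\|_*\le C[v]_4$. Up to a constant, $\cK v=(\cK\cD^{-1})\cD v$, and the kernel $(1+|x|)^{-3}$ has norm $O((\log L)^{3/4})$ in $L^{4/3}(\TT)$ and $O(1)$ in $L^2(\TT)$. This proves \eqref{green}, and also $\|v\|_\infty\le C(\|g\|_{4/3}+\|g\|_\infty)$.

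Finally, $v_z$ corresponds to $g=\ip\Phi{e_z}e_z/\Phi\le Ck(\cdot-z)$, and $v[f]$ corresponds to a function with $|g|\le Ck*|f|$. The last two claims follow.
\end{proof}

Call a functional $\Psi(u)$ \emph{$b$-admissible} if, for some $\sigma\in\Sigma$, it is a function on $L^2(\sigma)$ that is unchanged by adding constants and whose gradient is bounded by $b$ and $b$-Lipschitz.

\begin{lemma}\label{onepoint}
Let $\nu$ be good and $|s|\le1/N$, and let $u^z$ correspond to a positive measure $\nu+s\delta_z$. Then
\[
u^z-u=\mathrm{const}+sv_z+r_z,\qquad|r_z|\le CN^{-2}|v_z|+CN^{-1}\ell^{-5/2}.
\]
If $s\ge0$ and $\Psi$ is $b$-admissible, then $\Psi(u^z)-\Psi(u)$ has norm at most $Cb/N$ in both $L^\infty(dz)$ and $L^2(dz)$. It differs from $s\Psi'(u)v_z$ by $o(b/N)$ in $L^2(dz)$.
\end{lemma}

\begin{proof}
By \eqref{log} and \eqref{L}, $\max\Phi^2\le C\ell^{-4+C\theta}$ and $\|G\|\le C\ell^{2+C\theta}$. The bound on $v_z$ gives
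\begin{equation}\label{leverage}
\ip{e_z}{Ge_z}\le C .
\end{equation}
For $|\delta|\le2\ip\Phi{e_z}^2/N$ let $G_\delta=G(1+\delta G)^{-1}$, so that $0\le G_\delta\le2G$. Put
\[
s'=\frac s{1-s\ip{e_z}{G_\delta e_z}}=s\,(1+O(1/N)).
\]
By the intermediate value theorem we can choose $\delta$ with $\delta=s'\ip\Phi{e_z}^2$. Let $v'=\ip\Phi{e_z}\Phi^{-1}G_\delta e_z$. Substitution shows that $\Phi(1+s'v')$ is an eigenfunction of $S_\nu+se_z\otimes e_z$ with eigenvalue $\Lambda+\delta$.

We have $v'-v_z=-\delta\,\Phi^{-1}G(\Phi v')$. Since $\|G_\delta e_z\|_2^2\le C\|G\|$, we also have $\|v'\|_2\le C\ell^{1+C\theta}$. So \eqref{green} gives $\|v'-v_z\|_\infty\le\ell^{-5/2}$. In particular $\Phi(1+s'v')$ is positive, and is therefore the new Perron function. Taking logarithms proves the first claim.

The $L^\infty$ bound follows at once. For the linear term, duality and $|\Psi'(u)v[f]|\le Cb\|f\|_2$ give $\|\Psi'(u)v_z\|_{L^2(dz)}\le Cb$. The remainder is at most $Cb(N^{-2}\|v_z\|_{L^2(\sigma)}+N^{-1}\ell^{-5/2})$. By duality again, $\|v_z(x)\|_{L^2(dz)}\le C(\log L)^{3/4}=o(N)$ for every $x$. Thus the remainder is $o(b/N)$ in $L^2(dz)$.
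\end{proof}

These estimates assume that $\nu$ is good. We now show that they imply their own hypothesis. As in \cite{LOTT}, concentration controls the fluctuations and stationarity removes the mean. The forward and backward martingales below are a discrete version of those in \cite{LZ}.

Inside expectations, we replace $u$ by $0$ when the measure is not good. The norm of $L^q(\PP)$ is written $|\cdot|_q$.

\begin{proposition}\label{good}
If $\beta_0$ is large enough, $\mu$ is very good with probability at least $1-L^{-20}$. For $q<\infty$, $1\le R\le\ell$, $|x|\le1$ and a Schwartz function $\psi$ of integral zero,
\begin{equation}\label{onescale}
|\psi_R*u(0)|_q+|u(x)-u(0)|_q\le C_{q,\psi}(N^{-1/2}+L^{-20/q}).
\end{equation}
The constant is uniform over bounded sets of Schwartz functions.
\end{proposition}

\begin{proof}
Let $\varepsilon=\theta/20$. Condition on the number $m$ of points. We may assume $|m/N\ell^4-1|\le\varepsilon/2$, since the complement has probability $O(L^{-30})$. For $t\in[0,1]$ consider the measure $(1-t)dx+t\mu$, and let $\mathcal A_t$ be the event $\|u\|_*\le\theta/2$ for this measure.

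\textbf{Exchanging the points.} Let $Z,Z'$ be independent samples of $m$ uniform points. Set
\[
Y^i=(Z'_1,\dots,Z'_{i-1},Z_{i+1},\dots,Z_m),\quad Z^{i-1}=Y^i\cup\{Z_i\},\quad Z^i=Y^i\cup\{Z_i'\}.
\]
Thus $Z^0=Z$ and $Z^m=Z'$. For a $b$-admissible $\Psi$, let $\Psi_i$ be the average of $\Psi(Y^i\cup\{z\})$ over $z$. Then
\[
\Psi(Z^i)-\Psi(Z^{i-1})=\big(\Psi(Z^i)-\Psi_i\big)-\big(\Psi(Z^{i-1})-\Psi_i\big).
\]
Multiply by the indicator that $Y^i$ is good. The first terms are then martingale differences, given $Z$, as $Z'_1,Z'_2,\dots$ are revealed. The second terms are martingale differences, given $Z'$, as $Z_m,Z_{m-1},\dots$ are revealed. By Lemma \ref{onepoint}, the increments are at most $Cb/N$ and the total variance is at most $Cb^2/N$. By Theorem \ref{freedman}, outside an event of probability $Ce^{-cN\min(s,s^2)}$,
\begin{equation}\label{swap}
|\Psi(Z^i)-\Psi(Z)|\le sb\quad\text{whenever }Y^1,\dots,Y^i\text{ are good}.
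\end{equation}

\textbf{The path stays good.} The function $\Phi$ is a positive combination of periodized Gaussians, so always $|\nabla u|\le C\ell$. Hence there is a fixed set $\Sigma'\subset\Sigma$ of size $L^C$ with $\|u\|_*\le\varepsilon+\max_{\Sigma'}\|u\|_\sigma$. Apply \eqref{swap} with $s=\varepsilon^2$ to the $\varepsilon^{-1}$-admissible functionals
\[
\Psi_\sigma=(\varepsilon^2+\|u\|_\sigma^2)^{1/2},\qquad\sigma\in\Sigma'.
\]
Require also $\|\varrho-1\|_\infty\le\varepsilon$ for every $Z^i$, using Bernstein's inequality on a net. For large $\beta_0$, all these requirements hold outside an event of probability $L^{-30}$.

Suppose that they hold and that $Z\in\mathcal A_t$. If $Y^1,\dots,Y^i$ are good, then $\|u(Z^i)\|_*\le\theta/2+3\varepsilon$. By Lemma \ref{onepoint}, removing one point leaves a good measure, so $Y^{i+1}$ is good. By induction the whole path is good.

\textbf{Improving the bound.} Assume $\PP(\mathcal A_t)\ge1/2$. As $Z$ and $Z'$ are independent, we may fix a suitable value of $Z$ in $\mathcal A_t$. We obtain constants $c_\sigma$ such that, with probability at least $1-2L^{-30}$, the measure is good and $|\Psi_\sigma-c_\sigma|\le\varepsilon$ for all $\sigma\in\Sigma'$. In the same way, any $b$-admissible $\Psi$ is within $sb$ of a constant, outside an event of probability $Ce^{-cN\min(s,s^2)}+2L^{-30}$. After increasing $C$ and decreasing $c$, this constant can be taken to be the median.

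The two functionals in \eqref{onescale} are admissible, are bounded on good measures, and have mean zero by translation invariance. This gives \eqref{onescale}. Summing over dyadic scales with Parseval's identity,
\[
\EE\|u\|_\sigma^2\le C\frac{\log L}N+o(1)\le\frac{\varepsilon^2}4
\]
for large $\beta_0$. Hence $c_\sigma\le3\varepsilon$, and $\|u\|_*\le5\varepsilon=\theta/4$ with probability at least $1-2L^{-30}$.

\textbf{Continuity.} For each configuration, $\|u\|_*$ is continuous in $t$. The set of $t$ with $\PP(\mathcal A_t)\ge1/2$ is therefore closed, and by the last step it is open. It contains $0$, so it contains $1$.
\end{proof}

\section{Estimates across scales}\label{s:scales}

Let $\eta$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $P_R$ be the multiplier $\eta(R|\xi|)$, and let $u_R=u-P_Ru$ be the part of $u$ below scale $R$.

We also need a correlated copy of $\mu$. For $\rho\in[0,1]$, take independent Poisson processes with intensities $\rho N$, $(1-\rho)N$ and $(1-\rho)N$. Build $\mu$ from the first and second, and $\mu^\rho$ from the first and third. A superscript $\rho$ refers to $\mu^\rho$.

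Consider a sequence with $R\to\infty$, $R\le L$, along which
\[
\EE u_R(0)^2\to\gamma,\qquad\EE u_R(0)u_R^\rho(0)\to\gamma_\rho .
\]
Fix an integer $J$, and split the scales into bands:
\[
R_j=R^{j/J},\qquad b_j=(P_{R_{j-1}}-P_{R_j})u,\qquad H_j=\nabla^2\Delta^{-1}b_j .
\]
Thus $u_R=u_1+\sum_{j=1}^Jb_j$ and $b_j=\operatorname{tr}H_j$. All these fields are stationary. Put $\epsilon=(\log L)^{-1/2}$. Summing \eqref{onescale} over dyadic scales gives, for every $q$,
\begin{equation}\label{bands}
\begin{gathered}
|u_1|_q+R|\nabla P_Ru|_q+R_j^{-1}|\nabla\Delta^{-1}b_j|_q+R_{j-1}|\nabla H_j|_q\le C_q\epsilon,\\
|H_j|_q\le C_q(J^{-1/2}+\epsilon).
\end{gathered}
\end{equation}
In the first line the sums are geometric. In the second, the band contains $O(1+J^{-1}\log L)$ dyadic pieces, and the Littlewood--Paley inequality on $\TT$ lets us add the squares of their norms. Theorem \ref{weights}(a) gives $\EE e^{100|u_{R'}|}\le C$ for all $1\le R'\le L$. This provides the uniform integrability used below.

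At scale $R$ we use the variable $X=x/R$, and we normalize $\Phi$ by $P_Ru(0)=0$. This multiplies $\cL$ by a constant and does not change $v_z$. Local norms refer to $dX$. For a good measure, Theorem \ref{weights}(a) gives $\int\Phi^{\pm100}d\sigma_{0,R}\le C$. By \eqref{onescale}, \eqref{bands} and $\operatorname{Var}\varrho(0)=O(1/N)$, we have in probability
\begin{equation}\label{local}
\Phi e^{-u_R}\to1\ \text{ in }L^\infty_\loc,\qquad \varrho\to1,\ \ \Phi(\cdot+y)/\Phi\to1\ \text{ in }L^q_\loc,
\end{equation}
for all $q<\infty$ and $y$. By \eqref{log}, the last ratio is at most $2+|y|$.

\subsection{Log-normality}

\begin{lemma}\label{lognormal}
The $J$ vectors $(H_j(0),H_j^\rho(0))$ are asymptotically independent. For $|s|,|s'|\le2$, the field $\exp(su_R+s'u^\rho_R)$, tested against any function in $C_c^\infty(dX)$, converges in probability to the constant
\[
\exp\big(\tfrac12(s^2+s'^2)\gamma+ss'\gamma_\rho\big).
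\]
\end{lemma}

\begin{proof}
Let $f(x)$ be a function of the bands $1,\dots,j$ at $x$, and $f'(x)$ a function of the remaining bands. Take both smooth and bounded, with bounded derivatives. Let $\Psi=\int f\,d\sigma_{0,R_j}$. By \eqref{bands}, $|f'(x)-f'(0)|_2\le C\epsilon|x|/R_j$. Stationarity then gives
\[
\EE f(0)f'(0)=\EE\Psi f'(0)+o(1).
\]
For $i\le j$, the map $u\mapsto H_i$ is a bounded multiplier that kills constants, and its kernel decays rapidly beyond distance $R_j$. Splitting space into cubes of side $R_j$ shows that it is bounded on $L^2(\sigma_{0,R_j})$. So $\Psi$ is admissible in each of $u$ and $u^\rho$, with a gradient that is jointly Lipschitz. The estimate of Lemma \ref{onepoint} applies to it, and Theorem \ref{poisson} gives
\[
\operatorname{Var}\Psi\le C/N+CN\ell^4L^{-20}\to0 .
\]
The second term covers the measures that are not very good. This proves the independence.

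The same variance bound applies to local averages at scale $R$ of bounded smooth functions of $(u_R,u_R^\rho)$. After truncation, it remains to find the mean of the exponential. Let $Y_j=sb_j+s'b_j^\rho$. By independence and \eqref{bands}, the mean is
\[
\prod_j\EE e^{Y_j}+o(1)=\prod_j\big(1+\tfrac12\EE Y_j^2+O(J^{-3/2})\big)+o(1).
\]
Different bands share a bounded number of dyadic scales, so $\sum_j\EE Y_j^2=\EE(su_R+s'u_R^\rho)^2+o(1)$. Now let $J\to\infty$.
\end{proof}

\subsection{Effective conductivity}

For a function $v$ on $\TT$, set
\[
\cE(v)=R^2\iint k(y)\,a_y(\nabla_yv)^2\,dy\,d\sigma_{0,R},\qquad\tilde v=\int_0^1k_s*v\,ds .
\]
For a good measure, $\cE(v)\le C[v]_4^2$. Moreover, for every $y$,
\begin{equation}\label{energy}
R\|\Phi\nabla_yv\|_{L^2(\sigma_{0,R})}\le C(1+|y|)^C\cE(v)^{1/2}.
\end{equation}
To see this for $|y|\le1$, write $\nabla_yv$ as a sum of two increments and average over the intermediate point. For longer $y$, chain such steps and use \eqref{log}. The Fourier transform also gives
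\begin{equation}\label{tilde}
\nabla\tilde v(x)=\int k(y)\,y\int_0^1\nabla_yv(x-sy)\,ds\,dy .
\end{equation}
Consequently $\Phi\nabla_X\tilde v$ and $R\Phi(v-\tilde v)$ are $O(\cE(v)^{1/2})$ in $L^2_\loc$.

The conductivity $e^\gamma$ in the next lemma is the value given by Matheron's formula for a log-normal medium \cite{Mat}. The proof builds approximate correctors scale by scale, as in \cite{CMOW}.

\begin{lemma}\label{homog}
Let $\vartheta\in C_c^\infty(dX)$. There are random variables $\delta_n\to0$ in probability such that, for all $v$,
\[
\Big|\int\Big(\vartheta\,R^2\cL v+\frac{e^\gamma}2\,v\,\Delta\vartheta\Big)dX\Big|\le\delta_n\Big(\cE(v)^{1/2}+\|R^2\cL v\|_{L^{3/2}(\operatorname{supp}\vartheta)}\Big).
\]
\end{lemma}

\begin{proof}
Normalize the bracket on the right to $1$. By \eqref{L}, $\cL v=-\frac12\operatorname{div}Q$, where $Q$ is given by \eqref{tilde} with $a_y\nabla_yv$ in place of $\nabla_yv$. By \eqref{local}, \eqref{energy} and H\"older's inequality,
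\begin{equation}\label{flux}
RQ-e^{2u_R}\nabla_X\tilde v\to0\quad\text{in }L^{3/2}_\loc,
\end{equation}
uniformly in $v$. Define the ordered matrix products
\[
F=\prod_{j=1}^J(I-2H_j),\qquad W=\prod_{j=1}^J(I+2b_jI-2H_j),
\]
with $j=1$ on the left. Let $\chi=\nabla\Delta^{-1}b_j$, and let $g$ be a column of the product of the factors after the $j$-th. With summation over $l$,
\begin{align*}
(H_jg)_i&=\partial_i(\chi_lg_l)-\chi_l\partial_ig_l,\\
(b_jg-H_jg)_i&=\partial_l(\chi_lg_i-\chi_ig_l)-\chi_l\partial_lg_i+\chi_i\partial_lg_l .
\end{align*}
By \eqref{bands}, $|\chi||g|=o(R)$ and $|\chi||\nabla g|=o(1)$ in every $L^q(\PP)$. Summing over $j$, the $i$-th columns satisfy
\[
F_i=I_i+\nabla_X\kappa_i+o(1),\qquad W_i=I_i+\operatorname{div}_X\Omega_i+o(1).
\]
Here $\Omega_i$ is skew-symmetric, and $\kappa_i$, $\Omega_i$ and the errors tend to zero in every $L^q(\PP)$. From Lemma \ref{lognormal} we derive in the Appendix that
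\begin{equation}\label{mismatch}
\limsup_n\EE\big|e^{u_R}F-e^\gamma e^{-u_R}W\big|^2\le CJ^{-1/2}.
\end{equation}

Test $R^2\cL v$ against $\vartheta+\sum\kappa_i\partial_i\vartheta$, whose gradient is $F\nabla\vartheta+o(1)$. By \eqref{flux} and \eqref{mismatch},
\begin{align*}
\int\vartheta R^2\cL v\,dX&=\frac12\int e^{2u_R}\nabla_X\tilde v\cdot F\nabla\vartheta\,dX+o_{\PP}(1)\\
&=\frac{e^\gamma}2\int\nabla_X\tilde v\cdot W\nabla\vartheta\,dX+O_{\PP}(J^{-1/4})+o_{\PP}(1).
\end{align*}
The field $\operatorname{div}_X(\Omega_i\partial_i\vartheta)$ is divergence free, hence orthogonal to $\nabla_X\tilde v$. So $W$ may be replaced by $I$. Integrate by parts and replace $\tilde v$ by $v$. All errors are uniform in $v$, and the quantity being estimated does not depend on $J$. Let $J\to\infty$.
\end{proof}

The limits in \eqref{local} and in Lemmas \ref{lognormal} and \ref{homog} hold almost surely along subsequences, for a countable dense family of test functions. We may therefore argue by compactness for a fixed realization, and conclude convergence in probability.

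\subsection{The variance}

The variance alone does not satisfy a closed equation, but the covariance of the two copies does.

\begin{proposition}\label{flow}
Let $\Gamma_n(\rho,t)=\EE u_R(0)u_R^\rho(0)$ with $R=L^t$. Uniformly on $[0,1]^2$,
\[
\Gamma_n(\rho,t)\to-\frac12\log\Big(1-\rho\big(1-\sqrt{1-t/\beta}\big)\Big).
\]
In particular, $e^{-\gamma}=(1-1/\beta)^{1/4}=r^2$ for $R=L$.
\end{proposition}

\begin{proof}
\textbf{Differentiating.} Define the radial function $\hat\psi(s)=s\frac d{ds}(1-\eta(s))^2$. Let $\hat\psi'$ be smooth, radial, supported in an annulus, and equal to $1$ on the support of $\hat\psi$. By Parseval's identity,
\[
\partial_t\Gamma_n=\log L\cdot\EE\big[(\psi_R*u)(0)\,(\psi'_R*u^\rho)(0)\big].
\]
Theorem \ref{poisson}, applied to the three Poisson processes, gives for bounded $\Psi,\Psi'$
\[
\partial_\rho\EE\Psi(\mu)\Psi'(\mu^\rho)=N\int\EE\,D_z\Psi(\mu)\,D_z\Psi'(\mu^\rho)\,dz .
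\]
When both measures are very good, set $h(z)=\psi_R*v_z(0)$ and $h'(z)=\psi_R'*v_z^\rho(0)$. Otherwise set $h=h'=0$. By Lemmas \ref{response} and \ref{onepoint}, $\|h\|_2+\|h'\|_2\le C$, and
\begin{equation}\label{mixed}
\partial_\rho\partial_t\Gamma_n=\frac{\log L}N\big(\EE\ip h{h'}+o(1)\big)
\end{equation}
uniformly. Here we used $N\ell^4L^{-20}=o(1/N)$ for the exceptional event.

Also $\Gamma_n(0,t)=0$ and $\Gamma_n(\rho,0)\to0$. So a subsequence of $\Gamma_n$ converges uniformly to a continuous function $\Gamma$. Fix $\rho$ and $t>0$. Then $\gamma=\Gamma(1,t)$ and $\gamma_\rho=\Gamma(\rho,t)$.

\textbf{The limit of $h'$.} In this step $\Phi$, $G$ and $\cL$ refer to $\mu^\rho$. Let $\zeta=R^2\Phi^{-1}G(\psi_R'/\Phi)$. Then $R^2\cL\zeta$ is the periodization of $\psi'(X)$, and by the symmetry of $G$,
\[
R^2h'(z)=\ip\Phi{e_z}\ip{\Phi\zeta}{e_z}.
\]
Before periodization, the functions $R^3\cD^{-1}\psi_R'$ form a bounded set of Schwartz functions of $X$. So \eqref{CZ} gives $[\zeta]_4\le C$. It follows that $R^2h'-\ip\Phi{e_z}^2\zeta\to0$ in $L^2_\loc$.

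Since $R^2h'$ is bounded in $L^2(dX)$, the function $\zeta$ is bounded in $L^1_\loc$. Together with $[\zeta]_4\le C$, this makes it precompact in $L^4_\loc$. For a limit $\zeta_\infty$, \eqref{local} gives
\[
R^2h'-\Phi^2\zeta_\infty\to0\quad\text{in }L^2_\loc .
\]
The weak limit $e^{2\gamma}\zeta_\infty$ of $R^2h'$ lies in $L^2(\RR^4)$, and Lemma \ref{homog} gives $-\frac12e^\gamma\Delta\zeta_\infty=\psi'$. Hence $\zeta_\infty=-2e^{-\gamma}\Delta^{-1}\psi'$.

\textbf{The limit of $\ip h{h'}$.} Return to $\mu$ and let $v=v[h']$, so that $\ip h{h'}=\psi_R*v(0)$. By Lemma \ref{response}, $[v]_4+\|v\|_*\le C$. In the notation of its proof, $R^2\cL v=\Phi^2R^2(g-\bar g)$, where $R^2g$ is bounded in $L^2(dX)$ and $R^2\bar g=O(R^2/\ell^2)$. This source is bounded in $L^{3/2}_\loc$. By \eqref{local}, it has the same weak limit as $\Phi^2(\Phi^\rho)^2\zeta_\infty$. By Lemma \ref{lognormal}, that limit is $e^{4\gamma+4\gamma_\rho}\zeta_\infty$.

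Modulo constants, any limit $v_\infty$ of $v$ therefore has its gradient in $L^4(\RR^4)$ and solves
\[
-\tfrac12e^\gamma\Delta v_\infty=e^{4\gamma+4\gamma_\rho}\zeta_\infty .
\]
A harmonic function with gradient in $L^4$ is constant. The bound on $\|v\|_*$ controls the tails of $\psi_R*v(0)$. We conclude that
\[
\ip h{h'}\to4e^{2\gamma+4\gamma_\rho}\ip\psi{\Delta^{-2}\psi'}=\frac{e^{2\gamma+4\gamma_\rho}}{2\pi^2}
\]
in probability, with the constant computed in the Appendix.

\textbf{The equation.} By \eqref{regime}, \eqref{mixed} and bounded convergence,
\begin{equation}\label{liouville}
\Gamma(\rho,t)=\frac1{4\beta}\int_0^t\!\!\int_0^\rho e^{2\Gamma(1,t')+4\Gamma(\rho',t')}\,d\rho'\,dt' .
\end{equation}
By Gronwall's inequality in $t$, this equation has at most one bounded solution. The Appendix checks that the stated function solves it.
\end{proof}

\section{Proof of the main theorem}\label{s:proof}

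Take $R=L$, so that $e^{-\gamma}=r^2$. Let $w(x)=p(x_*+\omega x)/p_*$ and $V(X)=\frac12X\cdot BX$. The assumptions on $p$ give
\begin{equation}\label{w}
L^2(1-w(LX))\to V(X)\ \text{in }L^\infty_\loc,\qquad1-w(x)\ge c_P\min\big(1,|x|^2/L^4\big).
\end{equation}
We regard $w$ as a function on $\TT=[-\ell/2,\ell/2)^4$. Let
\[
\cH_r=-\frac{r^2}2\Delta+V .
\]
Its eigenvalues are $rE_j$, where $E_0<E_1\le\dots$ are those of $\cH_1$. Let $f_r$ be its positive normalized ground state. Note that $\Lambda=S_\mu\Phi(0)/\Phi(0)\to1$ in probability, by \eqref{S} and \eqref{onescale}.

\medskip\noindent\textbf{The averaged operator.} Put
\[
A=1+L^2(\Lambda-S_\mu),\qquad\bar\cH=A+L^2S_{(1-w)\mu}.
\]
Schur's test with the positive function $\Phi$ gives
\[
\Lambda-S_{w\mu}\ge\frac{\Lambda\Phi-S_{w\mu}\Phi}\Phi=\frac{S_{(1-w)\mu}\Phi}\Phi
\]
as quadratic forms. A good measure has mass bounded above and below on balls of a suitable fixed radius. So by \eqref{w}, $\bar\cH$ dominates multiplication by $c_P'\min(L^2,|X|^2)$.

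Let $\Phi g_n$ be bounded in $L^2(dX)$, and define $f_n$ by $\bar\cH(\Phi f_n)=\Phi g_n$. Then $\cE(f_n)$ is bounded, and the measures $\Phi^2f_n^2\,dX$ are tight. By \eqref{energy}, $\tilde f_n$ is bounded in $W^{1,3/2}_\loc$. A subsequence converges in $L^{9/4}_\loc$ to some $f$, and then $\Phi(f_n-f)\to0$ in $L^2_\loc$. Since $\Phi^2\rightharpoonup e^{2\gamma}$, tightness gives
\begin{equation}\label{strong}
\|\Phi(f_n-\vartheta)\|_{L^2(dX)}\to e^\gamma\|f-\vartheta\|_{L^2(\RR^4)}\quad\text{for all }\vartheta\in C_c^\infty .
\end{equation}
We may also assume $\Phi^2g_n\rightharpoonup e^{2\gamma}g$, with $g\in L^2(\RR^4)$. The equation for $f_n$ reads
\[
L^2\cL f_n=\Phi^2(g_n-f_n)-L^2\Phi S_{(1-w)\mu}(\Phi f_n).
\]
The right side is bounded in $L^{3/2}_\loc$. By \eqref{S}, \eqref{local} and \eqref{w}, it converges weakly to $e^{2\gamma}(g-f-Vf)$. Lemma \ref{homog} gives $(1+\cH_r)f=g$ in the sense of distributions. As $\cH_r$ is essentially self-adjoint on $C_c^\infty$, we get $f=(1+\cH_r)^{-1}g$.

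Apply this to fixed $C_c^\infty$ approximations of the eigenfunctions of $\cH_r$. The max--min principle for $\bar\cH^{-1}$ shows that the $j$-th eigenvalue of $\bar\cH$ is at most $1+rE_j+o(1)$. Apply it next to orthonormal eigenfunctions of $\bar\cH$. By \eqref{strong} their limits are orthogonal, nonzero eigenfunctions of $\cH_r$, which gives the opposite inequality.

Thus the eigenvalues of $\bar\cH$ tend to $1+rE_j$. Its normalized ground state is $\Phi f_n$, where \eqref{strong} holds with $f=e^{-\gamma}f_r$.

\medskip\noindent\textbf{Thinning.} Condition on a good $\mu$ with at most $2N\ell^4$ points $z_i$. Delete them independently with probabilities $p_i=1-w(z_i)$, and call the result $\mu'$. Then
\[
\cH:=1+L^2(\Lambda-S_{\mu'})=A+\sum_i\xi_iA_i,\qquad A_i=\frac{L^2}Ne_{z_i}\otimes e_{z_i},
\]
where the $\xi_i$ are Bernoulli variables. The mean of $\cH$ is $\bar\cH$. By \eqref{leverage} and the bound on $\max\Phi^2/\|\Phi\|_2^2$ preceding it, $\operatorname{tr}(A^{-1}A_i)\le b:=C/N$.

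Let $T=\bar\cH^{-1/2}\cH\bar\cH^{-1/2}$. It is the identity outside a fixed subspace of dimension at most $2L^{15}$. Split its deterministic part into small summands and apply Theorem \ref{chernoff}. For large $\beta_0$, we get $T\ge\frac12$ with probability tending to one.

For any $A'\ge A$, the rank-one inversion formula gives
\[
\EE(A'+\xi_iA_i)^{-1}=A'^{-1}-\frac{p_iA'^{-1}A_iA'^{-1}}{1+\operatorname{tr}(A'^{-1}A_i)}\le\Big(A'+\frac{p_i}{1+b}A_i\Big)^{-1}.
\]
Using this for one $i$ after another, $\EE T^{-1}\le1+b$. Therefore $\EE(T+T^{-1}-2)\le b$. The operator $T+T^{-1}-2$ is nonnegative, and it dominates $\frac12(T^{-1}-1)^2$ when $T\ge\frac12$.

Hence $T^{-1}-1$ tends to zero in probability on the first $j$ eigenfunctions of $\bar\cH$, for each $j$. Its norm is at most $1$ when $T\ge\frac12$. Since $E_j\to\infty$, we obtain
\begin{equation}\label{norm}
\|\cH^{-1}-\bar\cH^{-1}\|=\|\bar\cH^{-1/2}(T^{-1}-1)\bar\cH^{-1/2}\|\to0
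\end{equation}
in probability.

\medskip\noindent\textbf{The gaps.} With probability tending to one, the rescaled sample lies in $[-\ell/4,\ell/4]^4$. Periodization then changes its Gram matrix by $O(e^{-c\ell^2})$.

The process $\mu'$ is Poisson with intensity $Nw$, and its mean number of points is $n+n^{2/3}+o(1)$. Replacing $w$ by $(1-2n^{-1/3})w$ gives a subprocess with about $n-n^{2/3}$ points. With probability tending to one, the sample can be coupled to lie between the two. Since $L^2n^{-1/3}\to0$, the replacement changes $\bar\cH$ by $o(1)$ in norm.

Let $\hat\mu$ give mass $1/N$ to each sample point. By operator monotonicity of the inverse, \eqref{norm} also holds with $\hat\mu$ in place of $\mu'$. We conclude that
\[
\frac{n\hat\lambda_j}{4\pi^2N}=\Lambda-\omega\,(rE_j+o_{\PP}(1)).
\]
The argument for the averaged operator applies equally to Lebesgue measure on $\RR^4$, with $\Phi=1$, $\Lambda=1$ and $\gamma=0$. It gives
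\[
\frac{\lambda_j}{4\pi^2p_*\omega^4}=1-\omega\,(E_j+o(1)),
\]
and shows that the normalized leading eigenfunction $U_0$ of $S_{w\,dx}$ tends to $f_1$ in $L^2(dX)$. The random number $\Lambda$ cancels in $\hat\lambda_0-\hat\lambda_j$. This proves the first assertion.

\medskip\noindent\textbf{The eigenvector.} Let $U$ be the normalized leading eigenfunction of $S=S_{\hat\mu}$. The two vectors in the theorem have entries proportional to $\ip{e_z}U$ and $\ip{e_z}{U_0}$, where $z$ runs over the sample. With inner products in $L^2(dX)$, their cosine is
\[
\frac{\ip U{SU_0}}{\ip U{SU}^{1/2}\ip{U_0}{SU_0}^{1/2}} .
\]
The top eigenvalue of $S$ tends to $1$. By the law of large numbers, $\ip\vartheta{S\vartheta}\to\|\vartheta\|^2$ for $\vartheta\in C_c^\infty(dX)$, and so $\ip{U_0}{SU_0}\to1$. Finally, $\Phi\rightharpoonup e^{\gamma/2}$ by Lemma \ref{lognormal}. By \eqref{strong} and \eqref{norm}, the cosine tends to
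\[
e^{\gamma/2}e^{-\gamma}\ip{f_r}{f_1}=r\cdot\frac{4r}{(1+r)^2}.
\]
This completes the proof.\qed

\section{Example of the main theorem}

Take two components with identity covariance, means $(\pm m,0,0,0)$, $m>0$, and weights $\pi_1>\pi_2$. With $h=\frac12\log(\pi_1/\pi_2)$,
\[
\log p(x)=\mathrm{const}-\tfrac12|x|^2+\log\cosh(mx^1+h).
\]
Comparing $x$ with $-x$ shows that a global maximum has the form $(s,0,0,0)$ with $s\ge0$. On this half-line, $m\tanh(ms+h)-s$ is strictly concave, positive at $0$, and eventually negative. It therefore has one zero $s$, and this zero is simple. So our assumption holds for every separation $m$, with $B=\operatorname{diag}(1-m^2+s^2,1,1,1)$. The theorem gives
\[
1-\frac{\hat\lambda_1}{\hat\lambda_0}=\Big((1-1/\beta)^{1/8}\sqrt{1-m^2+s^2}+o_{\PP}(1)\Big)\,\omega .
\]
To suppress the second eigenvector by a given factor, the dynamical system $y\mapsto K_ny$ thus needs $(1-1/\beta)^{-1/8}$ times as many iterations as the operator predicts. The discrepancy does not disappear as $n\to\infty$.

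\section{Conclusions and further work}

In dimension four, sampling noise at the connectivity scale leaves the top of the spectrum in order but changes it by an explicit amount. All gaps shrink by the same factor. The leading eigenfunction acquires a narrower profile and a log-normal multiplier, whose logarithm has variance $-\frac14\log(1-1/\beta)$.

We have not found the best value of $\beta_0$. Our proof needs it to be large, mainly to keep $\log\Phi$ small in $BMO$. The formulas become singular at $\beta=1$, and we expect rare dense groups of points to capture the leading eigenvector before that value is reached. Locating this transition remains open.

\section{Appendix}

\noindent\textbf{Calculating \eqref{mismatch}.} Let $b=b_j$, $H=H_j$ and $\tau_j=\EE b^2$. We have $\EE H=0$ and $\operatorname{tr}H=b$, and Parseval's identity gives $\EE\operatorname{tr}H^2=\tau_j$. The law of $\mu$ is invariant under the symmetries of the cube. So each matrix expectation below is a multiple of $I$, equal to a quarter of its trace. By \eqref{bands}, up to errors $O(J^{-3/2})+o(1)$,
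\begin{align*}
\EE\,e^{2b}(I-2H)^2&=1+2\tau_j-2\tau_j+\tau_j=1+\tau_j,\\
\EE\,e^{-2b}(I+2bI-2H)^2&=1+2\tau_j-6\tau_j+3\tau_j=1-\tau_j,\\
\EE\,(I-2H)(I+2bI-2H)&=1-\tau_j+\tau_j=1 .
\end{align*}
By asymptotic independence, we may average $e^{2u_R}F^TF$, $e^{-2u_R}W^TW$ and $F^TW$ one band at a time, starting with the innermost factors $j=1$. Since $\sum\tau_j\to\gamma$, the results are $e^\gamma$, $e^{-\gamma}$ and $1$, up to $O(J^{-1/2})+o(1)$. The left side of \eqref{mismatch} is therefore
\[
4\big(e^\gamma+e^{2\gamma}e^{-\gamma}-2e^\gamma\big)+O(J^{-1/2})=O(J^{-1/2}).
\]

\medskip\noindent\textbf{Calculating $\ip\psi{\Delta^{-2}\psi'}$.} The unit sphere of $\RR^4$ has area $2\pi^2$, so
\[
\ip\psi{\Delta^{-2}\psi'}=\frac{2\pi^2}{(2\pi)^4}\int_0^\infty\frac d{ds}(1-\eta(s))^2\,ds=\frac1{8\pi^2}.
\]

\medskip\noindent\textbf{Calculating the solution of \eqref{liouville}.} Let $s=\sqrt{1-t/\beta}$ and $\Gamma=-\frac12\log(1-\rho(1-s))$. Then $\Gamma$ vanishes when $\rho t=0$, and $e^{2\Gamma(1,t)}=1/s$. Moreover,
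\[
\partial_t\partial_\rho\Gamma=\frac{-\partial_ts}{2(1-\rho(1-s))^2}=\frac{e^{4\Gamma}}{4\beta s}.
\]

\medskip\noindent\textbf{Calculating $\ip{f_r}{f_1}$.} The function $f_r$ is proportional to $\exp(-X\cdot B^{1/2}X/2r)$. Each principal axis of $B$ contributes a factor $(2\sqrt r/(1+r))^{1/2}$. The product of the four factors is $4r/(1+r)^2$.

\begin{thebibliography}{99}
\bibitem{BDGP} A.~Kh.~Balci, L.~Diening, R.~Giova and A.~Passarelli di Napoli, \emph{Elliptic equations with degenerate weights}, SIAM J. Math. Anal. 54 (2022).
\bibitem{BBS} R.~Bauerschmidt, D.~Brydges and G.~Slade, \emph{Logarithmic correction for the susceptibility of the 4-dimensional weakly self-avoiding walk: a renormalisation group analysis}, Comm. Math. Phys. 337 (2015).
\bibitem{BK} A.~Bonami and A.~Karoui, \emph{Random discretization of the finite Fourier transform and related kernel random matrices}, J. Fourier Anal. Appl. 26 (2020).
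\bibitem{CMOW} G.~Chatzigeorgiou, P.~Morfe, F.~Otto and L.~Wang, \emph{The Gaussian free-field as a stream function: asymptotics of effective diffusivity in infra-red cut-off}, preprint (2022).
\bibitem{CRW} R.~Coifman, R.~Rochberg and G.~Weiss, \emph{Factorization theorems for Hardy spaces in several variables}, Ann. of Math. 103 (1976).
\bibitem{DS} Y.~Deng and H.~Shen, \emph{The four-dimensional Anderson model: a case study for critical SPDEs}, preprint (2026).
\bibitem{Fre} D.~Freedman, \emph{On tail probabilities for martingales}, Ann. Probab. 3 (1975).
\bibitem{GR} S.~Gabriel and T.~Rosati, \emph{Fluctuations in the weakly coupled 4D Anderson Hamiltonian}, preprint (2026).
\bibitem{GPR} D.~Gaidashev, R.~Pihlstr\"om and M.~Ryner, \emph{On some spectral properties of stochastic similarity matrices for data clustering}, arXiv:1910.01392.
\bibitem{KG} V.~Koltchinskii and E.~Gin\'e, \emph{Random matrix approximation of spectra of integral operators}, Bernoulli 6 (2000).
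\bibitem{Lab} C.~Labb\'e, \emph{The continuous Anderson hamiltonian in $d\le3$}, arXiv:1809.03718.
\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem{LOTT} P.~Linares, F.~Otto, M.~Tempelmayr and P.~Tsatsoulis, \emph{A diagram-free approach to the stochastic estimates in regularity structures}, Invent. Math. 237 (2024).
\bibitem{LZ} T.~Lyons and W.~Zheng, \emph{A crossing estimate for the canonical process on a Dirichlet space and a tightness result}, Ast\'erisque 157--158 (1988).
\bibitem{Mat} G.~Matheron, \emph{\'El\'ements pour une th\'eorie des milieux poreux}, Masson, 1967.
\bibitem{MvZ} T.~Matsuda and W.~van Zuijlen, \emph{Anderson Hamiltonians with singular potentials}, arXiv:2211.01199.
\bibitem{MO} A.~Mouzard and E.~M.~Ouhabaz, \emph{A simple construction of the Anderson operator via its quadratic form in dimensions two and three}, arXiv:2309.02821.
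\bibitem{MW} B.~Muckenhoupt and R.~Wheeden, \emph{Weighted norm inequalities for fractional integrals}, Trans. Amer. Math. Soc. 192 (1974).
\bibitem{SBY} T.~Shi, M.~Belkin and B.~Yu, \emph{Data spectroscopy: eigenspaces of convolution operators and clustering}, Ann. Statist. 37 (2009).
\bibitem{SW} B.~Stankewitz and M.~Wahl, \emph{Higher-order spectral perturbation expansions II: kernel matrices and manifold learning}, arXiv:2606.16373.
\bibitem{Stein} E.~M.~Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.
\bibitem{Tropp} J.~Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012).
\bibitem{Wahl} M.~Wahl, \emph{On the perturbation series for eigenvalues and eigenprojections}, arXiv:1910.08460.
\bibitem{Band} \emph{An $n^{3/5}$ localization-delocalization transition at the upper spectral edge of band random graphs}, arXiv:2612.22704.
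\end{thebibliography}
\end{document}
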